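\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\inte}{\mathbf{int}}
\DeclareMathOperator{\br}{br}

\title{Topological Limits of Navigation Using Safety Velocity Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety velocity cone controller descends a potential while removing the velocity component that points into an obstacle. Its almost global convergence is known under curvature conditions. We determine which obstacle topologies allow such convergence, for compact connected free spaces with smooth boundary in $\R^n$ and potentials whose only critical point in $\R^n$ is a nondegenerate minimum. A successful potential exists if and only if every obstacle, including the exterior of the workspace, is built from handles of index at most $n-2$. (For $n=4$, necessity is proved for potentials that are Morse on the boundary.) In this case the free space can also be deformed so that the quadratic potential succeeds for every target. Otherwise, for $n\neq4$, every target has a trap that no distance-decreasing motion can leave. Its depth is at least $2r$ if a ball of radius $r$ rolls freely inside the obstacles. In $\R^3$, a ball pierced by a knotted tunnel of bridge number $m+1$ forces $m$ such traps, however it is deformed. The count and the depth are both sharp.
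\end{abstract}

\section{Introduction}
Many reactive controllers keep a robot safe while never letting its distance to the target grow. The safety velocity cone (SVC) controller of Berkane \cite{Berkane} is among the simplest: it projects a nominal velocity onto the tangent cone of the free space. In any smooth environment the robot then approaches either the target or a set of boundary equilibria. These equilibria are analyzed in \cite{Berkane} for sphere worlds. For other environments, that paper suggests that the outcome depends on the topology of the free space and on the nominal controller, and leaves the dependence undetermined.

Later work gives sufficient conditions in terms of curvature. Smaili and Berkane \cite{SB24} prove almost global convergence of the continuous SVC controller among strongly convex obstacles, a setting also treated in \cite{Arslan}. Their smooth controller \cite{SB25} accepts a general nominal potential. It only needs, at each undesired equilibrium, one direction in which the obstacle is more curved than the level set of the potential. Similar conditions occur for navigation functions \cite{Paternain}, notably the {\it focal admissibility} of Filippidis and Kyriakopoulos \cite{FK}, which covers some non-convex obstacles such as tori. These results do not say whether a failure can always be repaired by reshaping the obstacles or by changing the potential.

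The familiar topological obstructions do not answer this question either. They use invariants of the free space, such as its Euler characteristic, to rule out global convergence \cite{KR} or to constrain safe feedback \cite{KK,deSa}. No such invariant prevents almost global convergence, since every compact connected smooth free space has a navigation function \cite{KR}. The relevant tools come instead from the study of height functions on embedded manifolds. Agol and Freedman \cite{AF} use handle decompositions to show that knotting forces additional extrema, and Tsuboi \cite{Tsuboi} relates height functions on domains of $\R^3$ to handlebodies and bridge positions.

\subsection{Contributions of the Paper}
We consider compact connected free spaces with smooth boundary, and potentials whose only critical point in $\R^n$ is a nondegenerate minimum at the target. Suppose that a ball of radius $r$ rolls freely inside the obstacles.

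We first prove two lower bounds that hold for every target and need no genericity assumption. They apply to all motions along which the distance to the target does not increase, even if a map, memory or randomness is used. If some path through an obstacle cannot be deformed into its surface, there is a trap that the robot can leave only by retreating $2r$ from its bottom (Theorem~\ref{th:trap}). A tunnel in $\R^3$ tied in a knot $K$ creates at least $\br(K)-1$ such traps, where $\br$ is the bridge number (Theorem~\ref{th:knot}). Neither constant can be improved (Theorem~\ref{th:sharp}).

We then prove a converse (Theorem~\ref{th:class}). If the obstacles are built from handles of index at most $n-2$, the continuous SVC controller converges almost globally for a suitable potential, which depends on the environment. After a deformation of the environment, it does so with the quadratic potential for every target. The handle condition is also necessary, provided that for $n=4$ the potential is Morse on the boundary. In $\R^3$, the obstacle topologies that the method can accommodate are therefore exactly the handlebodies, however knotted or linked.

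For Morse potentials the necessity argument is classical in nature, as in \cite{AF}. The new parts are the bounds on deep traps and the converse construction. Our use of essential chords is inspired by the essential secants of knot theory \cite{Kuperberg,DDS}. The depth of a trap is a form of persistence, and the removal of shallow traps is related to \cite{BLW}. The construction follows the handle-by-handle scheme that Lawson and Michelsohn \cite{LM} used for positive mean curvature, applied here to the nonlocal condition of \cite{FK}.

\subsection{Organization of the Paper and Notation}
Section~\ref{sec:top} collects the topological results that we use. Section~\ref{sec:traps} states the problem and proves the lower bounds. Section~\ref{sec:class} contains the construction and the classification. Section~\ref{sec:ex} gives examples and proves sharpness, and Section~\ref{sec:end} lists what remains open.

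{\bf Notation:} Throughout, $n\geq2$, smooth means $C^\infty$, and $\mathbb{S}^n=\R^n\cup\{\infty\}$. We write $\inte(\mathcal A)$ and $\partial\mathcal A$ for the interior and boundary of a set, $\dist_{\mathcal A}$ for the distance to it, and $\B(x,r)$ for an open ball. For paths, $\alpha\beta$ is the concatenation and $\alpha^{-1}$ the reverse. A function is {\it Morse} if its critical points are nondegenerate. An equilibrium is {\it almost globally asymptotically stable} (AGAS) if it is asymptotically stable and attracts all initial conditions outside a set of Lebesgue measure zero.

\section{Handles, essential arcs and bridge numbers}\label{sec:top}
A {\it world} is a compact connected $n$-dimensional smooth submanifold with boundary $\X\subset\R^n$. Let $\Ob:=\R^n\setminus\inte(\X)$. The {\it obstacles} are the components of $\Ob\cup\{\infty\}\subset\mathbb S^n$, so the exterior of the workspace is one of them. A {\it deformation} of $\X$ is its image under a diffeomorphism of $\R^n$. By the disc theorem \cite{Kosinski}, such a map agrees near $\X$ with a diffeomorphism of $\mathbb S^n$, so the obstacles keep their diffeomorphism types.

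The signed distance $b:=\dist_{\Ob}-\dist_{\X}$ is smooth near $\partial\X$, and on $\partial\X$ its gradient is the unit normal $N$ pointing into $\X$. We say that $\X$ has {\it reach at least $r$} if every point with $\dist_\X<r$ has a unique nearest point in $\X$ \cite{Federer}. Equivalently, a ball of radius $r$ inside $\Ob$ can touch each boundary point. This holds in every world for some $r>0$. The map $(p,s)\mapsto p-sN(p)$ then identifies $\partial\X\times[0,r)$ with the collar
\begin{equation}\label{eq:collar}
\Col:=\{x\in\Ob:\dist_\X(x)<r\}.
\end{equation}

A handle of index $j$ is a product of discs $D^j\times D^{n-j}$, attached along $\partial D^j\times D^{n-j}$.

\begin{definition}[Thin obstacle, after \cite{LM}]
An obstacle is thin if it has a handle decomposition with all indices at most $n-2$.
\end{definition}

Thinness concerns topology and not size. For $n=3$, the thin obstacles are the handlebodies, that is, balls with solid handles attached. Handle decompositions arise from functions as follows.

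\begin{theorem}[Morse theory with boundary \cite{Braess,Hajduk}]\label{th:morse}
Consider a Morse function $h$ on a compact manifold $M$, with no critical point on $\partial M$ and with $h|_{\partial M}$ Morse. Then $M$ has a handle decomposition whose handles of index $j$ correspond to the index $j$ critical points of $h$, and to the index $j$ critical points of $h|_{\partial M}$ at which $\nabla h$ points into $M$.
\end{theorem}

\begin{definition}[Essential arc]
An essential arc of $\X$ is a path in $\Ob$ with ends on $\partial\X$ that is not homotopic in $\Ob$, with ends fixed, to a path in $\partial\X$.
\end{definition}

\begin{theorem}[Geometric connectivity \cite{Wall,Hempel}]\label{th:wall}
If $n\neq4$ and a world has no essential arc, then its obstacles are thin.
\end{theorem}

We recall how this follows from the cited results. Each obstacle $M$ has connected boundary, so for $n=2$ it is a disc. For $n\geq3$, the map $\pi_1(\partial M)\to\pi_1(M)$ is onto. Wall's theorem \cite{Wall} states that if $(M,\partial M)$ is $j$-connected and $j\leq n-4$, then $M$ is built on $\partial M$ without handles of index at most $j$. For $n\geq5$, take $j=1$ and reverse the decomposition. For $n=3$, use induction on the genus of $\partial M$. In genus zero, $M$ is a ball by Alexander's theorem. Otherwise $H_1(\partial M)\to H_1(M)$ has a kernel, so the surjection on $\pi_1$ has one too, and the loop theorem \cite{Hempel} gives a compressing disc. Cut along it. Each piece has connected boundary of smaller genus. It inherits the surjectivity, because $M$ retracts onto it with boundary going to boundary.

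Finally, the {\it exterior} of a knot $K\subset\mathbb S^3$ is the complement of an open tubular neighborhood of $K$. It can be pictured as a ball pierced by a knotted tunnel. The {\it bridge number} $\br(K)$ is the least number of local maxima of $\|x\|$ over the smooth representatives of $K$ in $\R^3\setminus\{0\}$ on which $\|x\|$ is Morse.

\begin{theorem}[Schubert 1954 \cite{Schubert,Schultens}]\label{th:schubert}
Consider a solid torus $T\subset\mathbb S^3$ whose core is a nontrivial knot $K$. If a knot $J\subset\inte(T)$ meets every meridian disc, in particular if $J$ is nonzero in $H_1(T)$, then $\br(J)\geq\br(K)$.
\end{theorem}

\section{Traps for monotone navigation}\label{sec:traps}
\subsection{Problem Formulation}
The robot obeys $\dot x=u$ in a world $\X$ and has a target $x_d\in\inte(\X)$. A {\it potential} is a function
\begin{equation}\label{eq:V}
V(x)=\tfrac12\|\Phi(x)\|^2,
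\end{equation}
where $\Phi$ is a diffeomorphism of $\R^n$ with $\Phi(x_d)=0$. These are exactly the smooth, positive definite, radially unbounded functions whose only critical point is a nondegenerate minimum at $x_d$: one obtains $\Phi$ by extending a Morse chart along a gradient-like flow. The {\it quadratic} potential, used in \cite{Berkane}, is $\frac k2\|x-x_d\|^2$ with $k>0$. We call $V$ {\it regular} if $V|_{\partial\X}$ is Morse. The quadratic potential is regular for almost every target \cite[Thm.~6.6]{Milnor}.

The continuous SVC controller with nominal velocity $-\nabla V$ is
\begin{equation}\label{eq:u}
\begin{aligned}
u&=-\nabla V+\phi\,\max(0,\nabla V^\top\nabla b)\,\nabla b,\\
\phi&:=\max(0,1-b/w).
\end{aligned}
\end{equation}
Here $w>0$ is any width such that $b$ is smooth near $\{0\leq b\leq w\}$, and the correction is zero where $b\geq w$. In the notation of \cite{Berkane}, our $\X$ is the free space after removal of the safety margin, and $w=\epsilon'-\epsilon$. The field \eqref{eq:u} is Lipschitz on $\X$ and satisfies $N^\top u\geq0$ on $\partial\X$, so $\X$ is forward invariant. Moreover,
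\begin{equation}\label{eq:Vdot}
\dot V=-\|\nabla V\|^2+\phi\max(0,\nabla V^\top\nabla b)^2\leq0.
\end{equation}
Call a path in $\X$ {\it $V$-monotone} if $V$ is non-increasing along it. The lower bounds use no other property of the controller, so they also cover the controllers of \cite{SB24,SB25} with potentials \eqref{eq:V}.

\begin{definition}[Trap]
For $\delta>0$, a $\delta$-trap is a component $\mathcal P$ of $\X\cap\B(x_d,a+\delta)$, for some $a>0$, such that $\min_{x\in\mathcal P}\|x-x_d\|=a$. A minimizer is called a bottom of $\mathcal P$.
\end{definition}

A trap is open in $\X$ and so has positive volume. A path with non-increasing distance to $x_d$ cannot leave it. Any path in $\X$ from a bottom to $x_d$ must first increase this distance by $\delta$. Distinct $\delta$-traps are disjoint, since two that meet are nested and hence have the same value of $a$.

\subsection{Obstacles with Essential Arcs}
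\begin{theorem}[Deep Trap]\label{th:trap}
Consider a world $\X\subset\R^n$ of reach at least $r$ that has an essential arc. Then every target has a $2r$-trap. Moreover, for every potential $V$, there is a nonempty open subset of $\X$ from which no $V$-monotone path reaches the target.
\end{theorem}

\begin{proof}
The second claim is the first one applied to $\Phi(\X)$, with its own reach. For the first, let $x_d=0$.

Call a path in $\Ob$ with ends in the collar \eqref{eq:collar} {\it inessential} if it is homotopic in $\Ob$, with ends fixed, to a path in $\Col$, and {\it essential} otherwise. This extends the earlier definition, because $\Col$ deformation retracts onto $\partial\X$. The type of a path is unchanged by homotopies in $\Ob$ whose ends stay in $\Col$. A concatenation with no essential factor is inessential, and one with exactly one essential factor is essential.

The {\it chords} of $y\in\X$ are the closures of the components of $[0,y]\setminus\X$. A chord shorter than $2r$ lies in $\Col$. Hence essential chords have length at least $2r$, and their number $e(y)$ is finite.

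{\it Step 1: nearby segments.} Fix $y\in\X$. Only finitely many chords of $y$ meet $\{\dist_\X\geq r/2\}$, and the others are inessential. Trim short end pieces from the former. This gives disjoint compact intervals $I_i\subset(0,1)$ such that the segments $I_iy$ miss $\X$, and $\dist_\X(ty)\leq r/2$ for all $t\in[0,1]$ outside their interiors.

Choose $\eta\in(0,r/2)$ smaller than the distance from each $I_iy$ to $\X$. For $z\in\B(y,\eta)$, the segments $I_iz$ miss $\X$ and have ends in $\Col$, while the rest of $[0,z]$ lies in $\X\cup\Col$. Moving $z$ straight to $y$ shows that exactly $e(y)$ of the segments $I_iz$ are essential.

If also $z\in\X$, each chord of $z$ is a concatenation of segments $I_iz$ and paths in $\Col$, and each $I_iz$ lies in exactly one chord. So $e(z)=e(y)$ whenever $e(y)\leq1$. Therefore
\begin{equation}\label{eq:open}
\{e=0\}\text{ and }\{e=1\}\text{ are open in }\X.
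\end{equation}
For $z\in\Ob$, let $\beta_z$ be the segment that runs from $z$ towards $0$ and stops at its first point in $\X$. The same decomposition gives
\begin{equation}\label{eq:beta}
e(y)=0,\ z\in\Ob\cap\B(y,\eta)\ \Longrightarrow\ \beta_z\text{ is inessential}.
\end{equation}

{\it Step 2: some chord is essential.} Suppose that $e\equiv0$, and let $\alpha:[0,1]\to\Ob$ have ends on $\partial\X$. Put $A_t:=\alpha|_{[0,t]}\,\beta_{\alpha(t)}$. We show that the type of $A_t$ is locally constant in $t$.

Fix $t$, let $x=\alpha(t)$, and let $y=\tau x$ be the end of $\beta_x$, with $\eta$ as in Step 1. If $\tau=1$, set $\tau'=1$. Otherwise choose $\tau'\in(\tau,1]$ with $\tau'x\in\B(y,\eta)$. Let $\omega$ be the piece of $\alpha$ from $x$ to $x'=\alpha(t')$. For $t'$ near $t$, the path $\tau'\omega$ lies in $\Ob\cap\B(y,\eta)\subset\Col$. When $\tau<1$, we may also assume that $\lambda\omega$ misses $\X$ for all $\lambda\in[\tau',1]$. In both cases there is a homotopy in $\Ob$
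\[
\beta_x^{-1}\,\omega\,\beta_{x'}\ \simeq\ \beta_{\tau'x}^{-1}\,(\tau'\omega)\,\beta_{\tau'x'}.
\]
The right side is inessential by \eqref{eq:beta}. Since $A_{t'}\simeq A_t\,\beta_x^{-1}\omega\beta_{x'}$, the paths $A_t$ and $A_{t'}$ have the same type. Now $A_0$ is constant and $A_1=\alpha$. Thus every $\alpha$ is inessential, contrary to the hypothesis.

{\it Step 3: the trap.} By Step 2 and \eqref{eq:open}, the set $\{e\geq1\}$ is nonempty and compact, and it omits $0$. Let $y_*$ be a point of least norm $a>0$ in it. Suppose that $e(y)\geq2$. The outer end of the innermost essential chord of $y$ belongs to $\{e\geq1\}$, and a chord of length at least $2r$ lies beyond it. Hence $\|y\|\geq a+2r$.

The two open sets in \eqref{eq:open} therefore partition $\X\cap\B(0,a+2r)$. The component containing $y_*$ lies in $\{e=1\}$, so its least norm is $a$. It is a $2r$-trap.
\end{proof}

\subsection{Knotted Tunnels}
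In three dimensions, one obstacle bounded by a torus can force any number of deep traps.

\begin{theorem}[Knotted Tunnels]\label{th:knot}
Consider a world $\X\subset\R^3$ of reach at least $r$, one of whose obstacles is the exterior of a nontrivial knot $K$. Then every target has at least $\br(K)-1$ distinct $2r$-traps.
\end{theorem}

\begin{proof}
Let $x_d=0$, and assume that the number $m$ of $2r$-traps is finite. Put $z_0=0$ and choose points $z_1,\dots,z_m$, one in each trap. The {\it rise} of a path $\gamma$ is $\max_{s\leq t}(\|\gamma(t)\|-\|\gamma(s)\|)$. A {\it leg} is a path in $\X$ of rise less than $2r$.

{\it Step 1: every $x\in\X$ is joined to some $z_i$ by a leg.} Let $a$ be the infimum of the norms of the endpoints of legs from $x$. Initial pieces of legs are legs, so all these legs stay at norm at least $a$. Their endpoints accumulate at some $y\in\X$ with $\|y\|=a$. The component $\mathcal P$ of $\X\cap\B(0,a+2r)$ containing $y$ is open in $\X$ and path-connected, so some leg from $x$ ends in it.

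Continue this leg by any path in $\mathcal P$. The continuation has norm at most $a+2r-\eta$ for some $\eta>0$. The extended path is thus still a leg as long as its norm stays above $a-\eta$. If $\mathcal P$ contained a point of norm less than $a$, we could continue towards it and stop just below norm $a$, contradicting the definition of $a$. Hence the least norm on $\mathcal P$ is $a$, and every point of $\mathcal P$ ends a leg from $x$. Either $a=0$ and $z_0\in\mathcal P$, or $\mathcal P$ is a $2r$-trap.

{\it Step 2: a loop with few legs.} Let $M$ be the knot exterior and let $T\supset\X$ be the solid torus $\mathbb S^3\setminus\inte(M)$. Push a longitude of $\partial T$ into $\inte(\X)$ and approximate it by a polygon, which is then nonzero in $H_1(T)$. Subdivide so that the norm is monotone on every edge, and choose a leg from each vertex to some $z_i$.

An edge traversed downwards, followed by the leg of its lower vertex, is again a leg. Together with the leg of the upper vertex it forms an {\it arch}: two legs with a common start, both ending among the $z_i$. The polygon is homotopic to the closed chain of these arches. A closed chain in which some $z_i$ occurs twice as a junction splits into two shorter chains, whose homology classes add. Hence some closed chain $c$ of at most $m+1$ arches is nonzero in $H_1(T)$. After a small perturbation near the interior point $0$, it misses $0$ and its pieces are still legs.

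{\it Step 3: flattening.} For each leg $\gamma$ of $c$, put
\[
g(t):=\tfrac12\Big(\min_{s\leq t}\|\gamma(s)\|+\max_{s\geq t}\|\gamma(s)\|\Big).
\]
The function $g$ is positive, continuous and non-increasing. The minimum and the maximum enclose $\|\gamma(t)\|$ and differ by less than $2r$. So $g(t)$ differs from $\|\gamma(t)\|$ by less than $r$.

Replace $\gamma$ by $g\gamma/\|\gamma\|$, and reconnect consecutive pieces by radial segments. The new loop is homotopic to $c$ within $\{\dist_\X<r\}$ by a radial homotopy. Along the loop, the new pieces are alternately non-decreasing and non-increasing in norm. Each radial segment can therefore be absorbed into one of its two neighbors. The norm thus has at most $2(m+1)$ intervals of monotonicity.

Approximate the norm uniformly by a Morse function with at most $m+1$ maxima, and approximate the direction by a smooth map to $\mathbb S^2$. A further $C^2$-small perturbation makes the loop embedded and keeps the number of maxima. We obtain a knot $J\subset\{\dist_\X<r\}$, homotopic to $c$ there, with $\br(J)\leq m+1$.

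For $r'<r$ close to $r$, the knot and the homotopy lie in the interior of $T':=T\cup\{x\in M:\dist_\X(x)\leq r'\}$. This is $T$ with a collar added, so it is a solid torus with core $K$, and $J$ is nonzero in $H_1(T')$. Theorem~\ref{th:schubert} gives $\br(K)\leq m+1$.
\end{proof}

\section{Almost global navigation among thin obstacles}\label{sec:class}
We now show that thin obstacles can be arranged so that the controller \eqref{eq:u} succeeds.

\subsection{A Convergence Criterion}
The undesired equilibria of \eqref{eq:u} form the compact set
\[
\Eq:=\{p\in\partial\X:\nabla V(p)=\lambda N(p)\text{ for some }\lambda>0\}.
\]
The Hessian condition in the next lemma is the curvature condition of \cite{SB25}. We include a proof because we need the result for \eqref{eq:u} and for all targets, including those for which $\Eq$ is infinite.

\begin{lemma}[Convergence]\label{lem:conv}
Suppose that the Hessian of $V|_{\partial\X}$ has a negative eigenvalue at every point of $\Eq$. Suppose also that $V$ is regular, or that $V$ and $\partial\X$ are real analytic. Then $x_d$ is AGAS under \eqref{eq:u}.
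\end{lemma}

\begin{proof}
By \eqref{eq:Vdot}, $\dot V\leq-(1-\phi)\|\nabla V\|^2$. Since $\phi(x_d)<1$, the target is exponentially stable. By LaSalle's principle, every solution tends to $x_d$ or to the set $\Eq$.

Near $\Eq$ we have $\nabla V^\top\nabla b>0$. There, write $x=p+\sigma^2N(p)$ with $p\in\partial\X$, and put $W(p,\sigma):=V(x)$. The normal component of \eqref{eq:u} is $\dot b=-(b/w)\nabla V^\top N$, which is the image under $b=\sigma^2$ of
\[
\dot\sigma=-\frac{\sigma}{2w}\nabla V^\top N=-\frac1{4w}\,\partial_\sigma W.
\]
The tangential component is $(I+\sigma^2dN)\dot p=-(I-NN^\top)\nabla V$. So the solutions near $\Eq$ are images of trajectories of the negative gradient flow of $W$ for the metric
\[
\|(I+\sigma^2dN)\,dp\|^2+4w\,d\sigma^2.
\]
This flow is smooth for small $\sigma$ of either sign.

A trajectory that tends to $\Eq\times\{0\}$ converges to a single point. In the regular case this holds because $\Eq$ is finite. In the analytic case it is {\L}ojasiewicz's theorem that precompact gradient trajectories of analytic functions converge \cite{Loj}.

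At each point of $\Eq\times\{0\}$ the linearization has a positive eigenvalue. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, the point has a neighborhood such that all forward orbits remaining in it lie in a $C^1$ submanifold of positive codimension. Finitely many such neighborhoods cover $\Eq\times\{0\}$. Hence there is a null set $\mathcal Z\subset\X$ that every solution tending to $\Eq$ meets at some integer time. The field \eqref{eq:u} is Lipschitz, so each time-$t$ map has a Lipschitz inverse on its image. The preimages of $\mathcal Z$ are therefore null.
\end{proof}

\subsection{Focally Admissible Worlds}
If $\X=\{g\geq0\}$ near $p\in\partial\X$, with $\nabla g(p)\neq0$, the principal curvatures at $p$ are the eigenvalues of $\nabla^2g/\|\nabla g\|$ on the tangent space. With this sign, a ball-shaped obstacle has positive curvatures. Let $\mu(p)$ be the largest principal curvature.

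\begin{definition}[Focal admissibility, after \cite{FK}]
A world $\X$ is admissible at $p\in\partial\X$ if
\begin{equation}\label{eq:adm}
s>0,\quad p-sN(p)\in\X\quad\Longrightarrow\quad s\,\mu(p)>1.
\end{equation}
It is admissible if this holds at every boundary point.
\end{definition}

In words, a normal ray that enters an obstacle must pass a center of curvature before it returns to the free space. For the quadratic potential, $p\in\Eq$ means that $x_d=p-sN(p)$ for some $s>0$. The Hessian of $V|_{\partial\X}$ at $p$ is then $k(I-s\nabla^2b(p))$ on the tangent space. So an admissible world satisfies the Hessian condition of Lemma~\ref{lem:conv} for every target.

We need two ways of modifying an admissible world. Below, $N'$ and $\mu'$ denote the normal and the largest curvature of a world $\X'$ at a point $p'\in\partial\X'$.

\begin{lemma}[Perturbation]\label{lem:pert}
For every admissible world $\X$ there is $\eta>0$ with the following property. Let $\psi:\R^n\to[-\eta,\eta]$ be $\eta$-Lipschitz, and let $\X'\subset\{b\geq\psi\}$ be a world. Suppose that near $p'\in\partial\X'$ the function $\psi$ is smooth and $\X'=\{b\geq\psi\}$, and that $\nabla^2\psi(p')\preceq\eta I$. Then $\X'$ is admissible at $p'$.
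\end{lemma}

\begin{proof}
Let $p$ be the point of $\partial\X$ nearest to $p'$. The defining function $b-\psi$ gives, with constants depending only on $\X$,
\begin{gather*}
\|p'-p\|\leq\eta,\qquad N'=N(p)+O(\eta),\\
\mu'\geq\mu(p)-O(\eta).
\end{gather*}
Choose $s_0>0$, independent of $p$, such that $b$ is smooth and $\nabla b^\top N(p)\geq1/2$ on $\B(p,2s_0)$. For small $\eta$, the function $b-\psi$ strictly decreases along $p'-sN'$ for $0\leq s\leq s_0$. So a violation of \eqref{eq:adm} for $\X'$ at $p'$ requires $s>s_0$.

Suppose that violations occur for a sequence $\eta\to0$. The values of $s$ are bounded, because $\X'\subset\{b\geq-\eta\}$. A subsequence yields $p\in\partial\X$ and $s\geq s_0$ with $p-sN(p)\in\X$ and $s\mu(p)\leq1$. This contradicts the admissibility of $\X$.
\end{proof}

\begin{lemma}[Handle Attachment]\label{lem:handle}
Let $\X$ be an admissible world. Let $D\subset\X$ be a smooth $j$-disc, $1\leq j\leq n-2$, that meets $\partial\X$ transversally and exactly in $\partial D$. Then, up to isotopy, a handle with core $D$ can be attached to $\Ob$ so that the remaining world $\X'\subset\X$ is admissible.
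\end{lemma}

\begin{proof}
We raise a shallow cone around the foot of the handle and join a much narrower tube to it.

{\it Step 1: construction.} After an isotopy, the part of $D$ in $\{b\leq t_0\}$ consists of the segments $q+tN(q)$ with $q\in\partial D$ and $0\leq t\leq t_0$, for some small $t_0>0$. Prolong them to $t=-t_0$ to obtain a disc $D^+$, and let $\rho:=\dist_{D^+}$.

Fix a small $c\in(0,t_0/4)$. Every $x\in\X$ with $0<\rho(x)\leq c$ has a unique nearest point $z\in D^+$, which is not on the edge of $D^+$. The function $\rho$ is smooth near $x$, and $x=z+\rho e$ with $e=\nabla\rho(x)$. By the formula for the curvatures of a tube \cite{Gray}, $\nabla^2\rho(x)$ has the eigenvalue $0$ on $e$ and uniformly bounded eigenvalues on $T_zD^+$. It has the eigenvalue $1/\rho$ on
\[
L:=(T_zD^+\oplus\R e)^\perp,\qquad\dim L=n-j-1\geq1.
\]
In particular, $\nabla^2\rho$ is uniformly bounded from below.

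Let $\chi:[0,\infty)\to[0,\infty)$ be smooth, convex and non-increasing, with $\chi'(0)=-1$ and $\chi=0$ on $[c/2,\infty)$. Put $\psi:=\vartheta\chi(\rho)$. On $\X\setminus D^+$,
\[
\nabla^2\psi=\vartheta\chi''\nabla\rho\nabla\rho^\top+\vartheta\chi'\nabla^2\rho\preceq C\vartheta I
\]
for a constant $C$. Fix $\vartheta\in(0,1)$ so small that $\psi$ meets the bounds of Lemma~\ref{lem:pert}. From now on, constants may depend on $\vartheta$, but not on the tube radius $\varepsilon$, which will be small.

The planar convex set $\{(\rho,b):\rho\geq\varepsilon,\ b\geq\vartheta\chi(\rho)\}$ has one corner. Round it off within a compact subset of $\{\rho<2\varepsilon,\ b<c\}$, obtaining a smaller closed convex set $Q$ with smooth boundary. Write the inner unit normal of $Q$ as $(\sin\theta,\cos\theta)$, with $0\leq\theta\leq\pi/2$. For small $\varepsilon$, convexity gives $\sin\theta\geq\vartheta/3$ wherever $\rho\leq2\varepsilon$. Define
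\[
\X':=\{x:(\rho(x),b(x))\in Q\}.
\]
Along the rounded part, $\nabla\rho$ and $\nabla b$ are nearly orthogonal, as shown in Step 3. So $\partial\X'$ is smooth. The new obstacle region is $\Ob$, pushed slightly along its normals, together with a tubular neighborhood of $D$, with the corner rounded. This is the required handle attachment. The set $\X'$ is connected because $D$ has codimension at least two.

{\it Step 2: the cone and the tube.} Let $p'\in\partial\X'$. If $\rho(p')\geq2\varepsilon$, Lemma~\ref{lem:pert} applies. If $b(p')>c$, then $\rho(p')=\varepsilon$, $N'=e$ and $\mu'\geq1/\varepsilon$. Also $\rho(p'-se)\leq|\varepsilon-s|<\varepsilon$ for $0<s<2\varepsilon$. Hence \eqref{eq:adm} holds at $p'$.

{\it Step 3: the junction.} It remains to treat $\rho_0:=\rho(p')\in[\varepsilon,2\varepsilon]$ with $b(p')\leq c$. The nearest point $z\in D^+$ lies on one of the normal segments, whose direction is $\xi:=\nabla b(z)$. Thus $e\perp\xi$ and $\nabla b(p')=\xi+O(\varepsilon)$, so that
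\[
N'=e\sin\theta+\xi\cos\theta+O(\varepsilon).
\]
Let $s_1:=3\rho_0/(2\sin\theta)=O(\varepsilon)$, and take $0<s\leq s_1$. The point $z-s\xi\cos\theta$ belongs to $D^+$. Therefore
\begin{align*}
\rho(p'-sN')&\leq|\rho_0-s\sin\theta|+O(\varepsilon s)\\
&\leq\rho_0-\tfrac13s\sin\theta+O(\varepsilon s),\\
b(p'-sN')&=b(p')-s\cos\theta+O(\varepsilon s).
\end{align*}
With $\theta$ fixed, $\rho\sin\theta+b\cos\theta$ has thus decreased by at least $s/3-O(\varepsilon s)>0$. Since $Q$ lies on one side of its tangent line, $p'-sN'\notin\X'$.

Next take a unit vector $v_0\in L$. It is orthogonal to $e$ and $\xi$, so there is a unit vector $v=v_0+O(\varepsilon)$ orthogonal to both $\nabla\rho(p')$ and $\nabla b(p')$. Let $G$ be the signed distance to $\partial Q$, positive inside $Q$, and let $g:=G(\rho,b)$. The second derivatives of $G$ do not contribute in the direction $v$. Hence, at $p'$,
\begin{align*}
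v^\top\nabla^2g\,v&=\sin\theta\;v^\top\nabla^2\rho\,v+\cos\theta\;v^\top\nabla^2b\,v\\
&=\frac{\sin\theta}{\rho_0}+O(1).
\end{align*}
The vector $v$ is tangent to $\partial\X'$, and $\|\nabla g\|=1+O(\varepsilon)$. It follows that $s_1\mu'\geq3/2-O(\varepsilon)>1$. Any $s>0$ with $p'-sN'\in\X'$ exceeds $s_1$, which proves \eqref{eq:adm}.
\end{proof}

\subsection{Classification of Navigable Topologies}
\begin{theorem}[Classification]\label{th:class}
Consider a world $\X\subset\R^n$. The following are equivalent.
\begin{enumerate}
\item All obstacles are thin.
\item In some deformation of $\X$, every target is AGAS under \eqref{eq:u} with its quadratic potential.
\item In $\X$ itself, every target is AGAS under \eqref{eq:u} with some regular potential.
\item For some target and some regular potential $V$, a dense set of points of $\X$ can be joined to the target by $V$-monotone paths.
\end{enumerate}
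If $n\neq4$, the word ``regular'' can be deleted from 3) and 4), and the statements are also equivalent to the absence of essential arcs.
\end{theorem}

\begin{proof}
{\it 1) implies 2).} Order the handles of $\Ob\cup\{\infty\}$ by index, with $\infty$ inside a handle of index zero. By the disc theorem, a diffeomorphism of $\mathbb S^n$ fixing $\infty$ takes the handles of index zero to the obstacles of a sphere world. A sphere world is admissible. Indeed, normal rays from the outer sphere never return, and for an inner ball of radius $R$ we have $s\geq2R$ and $\mu=1/R$.

Add the remaining handles one at a time. At each stage, transport the next handle by the diffeomorphism constructed so far, and apply Lemma~\ref{lem:handle} to its core. By uniqueness of tubular neighborhoods and isotopy extension \cite{Kosinski}, a compactly supported diffeomorphism of $\R^n$ takes the union of the handles used so far to the obstacle region given by the lemma. We end with an admissible deformation $\X_1$ of $\X$.

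Let $b$ now be the signed distance of $\X_1$. Approximate it in $C^2$, on a compact neighborhood of $\partial\X_1$, by a polynomial $P$. Put $\psi:=\zeta\,(b-P)$, where $\zeta$ is a fixed smooth cutoff supported in that neighborhood and equal to one near $\partial\X_1$. For a close approximation, the boundary of $\X_2:=\{b\geq\psi\}$ is a normal graph over $\partial\X_1$ and is locally a regular level set of $P$. So $\X_2=\Psi(\X)$ for a diffeomorphism $\Psi$ of $\R^n$, and $\partial\X_2$ is analytic. By Lemma~\ref{lem:pert}, $\X_2$ is admissible. Lemma~\ref{lem:conv} gives 2).

{\it 1) implies 3).} Choose $y\in\inte(\X_2)$ whose quadratic potential is regular. Given $x_d$, compose $\Psi$ with a diffeomorphism supported in the connected set $\inte(\X_2)$ so that $\Psi(x_d)=y$. Then $V:=\frac12\|\Psi-y\|^2$ is a regular potential for $\X$. The set $\Eq$ consists of the critical points of $V|_{\partial\X}$ at which $V$ increases into $\X$. This description, and the indices of these points, are invariant under diffeomorphisms. So Lemma~\ref{lem:conv} applies in $\X$.

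{\it Each of 2) and 3) implies 4).} Solutions converging to the target give monotone paths by \eqref{eq:Vdot}. In case 2), choose a target with regular quadratic potential, and pull the potential and the paths back to $\X$.

{\it 4) implies 1).} Applying $\Phi$, we may assume that $V=\frac12\|x\|^2$. If $p\in\Eq$ had index zero for $V|_{\partial\X}$, it would be a strict local minimum of $V$ on $\X$. No monotone path starting close enough to $p$ could then reach the target. Hence all points of $\Eq$ have index at least one.

Apply Theorem~\ref{th:morse} to $h:=1/(1+\|x\|^2)$ on $\Ob\cup\{\infty\}$. Its only critical point there is a nondegenerate minimum at $\infty$. The critical points of $h|_{\partial\X}$ at which $\nabla h$ points into $\Ob$ are exactly the points of $\Eq$. A point of index $i\geq1$ for $V|_{\partial\X}$ has index $n-1-i\leq n-2$ for $h|_{\partial\X}$. So the obstacles are thin.

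Finally, 4) excludes essential arcs by Theorem~\ref{th:trap}, even without regularity. For $n\neq4$, their absence implies 1) by Theorem~\ref{th:wall}.
\end{proof}

For $n\neq4$, Theorems~\ref{th:trap} and~\ref{th:class} give a dichotomy. Either some deformation of the world lets the continuous controller of \cite{Berkane} succeed for all targets, or every deformation has a deep trap for every target. Thus no other distance-decreasing controller can enlarge the class of navigable topologies. The proof also shows, in every dimension, that a regular potential meeting the curvature condition of \cite{SB25} exists exactly when the obstacles are thin.

\section{Examples and sharpness}\label{sec:ex}
Take a spherical workspace in $\R^3$. Disjoint solid rings inside it are thin obstacles however they are knotted or linked, so Theorem~\ref{th:class} applies to them. Replace them by one ball pierced by a tunnel tied in $m$ consecutive trefoils. This knot has bridge number $m+1$ \cite{Schubert,Schultens}, so there are at least $m$ deep traps for every shape and every target. Yet for all $m$ the free space is diffeomorphic to a solid torus minus a ball, just as it is for a single round ring. The obstruction therefore cannot be read from the free space as an abstract manifold.

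The obstruction also occurs for every $n\geq4$. Let $\X$ be a tubular neighborhood of a knotted $(n-2)$-sphere whose group is not cyclic, such as an iterated spin of the trefoil. Then $\pi_1(\partial\X)=\mathbb Z$ cannot map onto $\pi_1(\Ob)$, so there is an essential arc.

\begin{theorem}[Sharpness]\label{th:sharp}
Consider a nontrivial knot $K$. Among the worlds in $\R^3$ whose only obstacle is the exterior of $K$:
\begin{enumerate}
\item there is one with a target that has at most $\br(K)-1$ distinct $\delta$-traps for each $\delta>0$;
\item for each $\lambda>2$, there is one of reach at least some $r>0$ with a target that has no $\lambda r$-trap.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be a smooth representative of $K$ through $x_d=0$. Let $\X$ be its closed $\varepsilon$-neighborhood, for small $\varepsilon$. For $q\in\Gamma$, let $\ell(q)$ be the point of $\overline{\B(q,\varepsilon)}$ closest to $0$. The map $\ell:\Gamma\to\X$ is continuous, and $\|\ell(q)\|=\max(0,\|q\|-\varepsilon)$.

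A bottom $y$ of a trap is a nonzero local minimum of the norm on $\X$. It lies in some ball $\overline{\B(q,\varepsilon)}\subset\X$, so $y=\ell(q)$ by convexity. By continuity of $\ell$, the point $q$ is a nonzero local minimum of the norm on $\Gamma$.

For 1), take a representative with $\br(K)$ maxima and as many minima, and pull its lowest minimum down to $0$. There remain $\br(K)-1$ nonzero local minima. Distinct $\delta$-traps have distinct bottoms, which proves the bound.

For 2), draw a diagram of $K$ on the unit sphere. Replace a short arc without crossings by one that descends to $0$ and climbs back, with strictly monotone norm each way. Near each crossing, lift the upper strand to radius $1+g$, using fixed smooth bump functions multiplied by $g$. This defines $\Gamma\subset\overline{\B(0,1+g)}$, with curvature bounded as $g\to0$.

By Federer's criterion \cite[Thm.~4.18]{Federer}, $\Gamma$ has reach at least $g/2$ if, for all $q,q'\in\Gamma$, the distance from $q'$ to the tangent line at $q$ is at most $\|q'-q\|^2/g$. This is immediate when $\|q'-q\|\geq g$. For small $g$, closer pairs lie on a common short arc, because the two strands near a crossing differ in norm by $g$. For these pairs it follows from the curvature bound. Hence $\X$ has reach at least $r:=g/2-\varepsilon$. Choose $\varepsilon$ so small that $\lambda r>g$.

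A bottom $y=\ell(q)$ of a $\lambda r$-trap would have $\|q\|\geq1$. The image under $\ell$ of an arc of $\Gamma$ from $q$ to $0$ joins $y$ to the target with norm at most $1+g-\varepsilon<\|y\|+\lambda r$. This contradicts the definition of a trap.
\end{proof}

\section{Conclusion}\label{sec:end}
For compact connected smooth free spaces and regular potentials, the continuous SVC controller can be made almost globally convergent exactly when the obstacles are thin. An essential arc defeats every monotone motion, and knotted tunnels force deep traps whose number is bounded below, sharply, in terms of the bridge number.

These results have three limits. For $n=4$, we have not decided whether a non-regular potential can succeed among obstacles that are not thin. The potential in Theorem~\ref{th:class} is built from knowledge of the world, and we give no method for finding it from sensor data. Finally, the lower bounds do not apply to controllers that let the potential increase, or to navigation functions with saddle points in the free space \cite{KR}.

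\end{document}
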